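# The Size of Linear Programs for Markov Decision Models with Weighted Discounted Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite discounted Markov decision model with $n$ state-action pairs is solved by a linear program with $n$ inequalities, in which the rewards enter only through the objective, and affinely. We ask how large such a program must be to give, within $\epsilon$, the value of a sum of normalized discounted rewards with different discount factors. Let $\beta_1$ be the largest factor, $H=1/(1-\beta_1)$ and $M=\min\{H,\epsilon^{-1/2}\}$. Fix $\gamma>1$ and $0<\delta<1$. For the two factors $\beta_1$ and $\beta_1^\gamma$, for large $M$ and for $n\ge M^\delta$, we construct models that require $nM^{1-\delta}$ inequalities. No complexity assumption is used. Conversely, for $K$ factors, $\epsilon^{-1/2}$ times a polynomial in $n$, $K$ and $\log(H/\epsilon)$ inequalities always suffice. Hence the exponent $1/2$ is exact. Under the Strong Exponential Time Hypothesis, no algorithm for approximating the value achieves a smaller exponent while remaining polynomial in the input length.

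*AMS subject classification.* Primary: 90C40. Secondary: 90C05, 68Q17.

*Key words.* Dynamic programming, several discount factors, linear programming, extension complexity.

---

When a single discount factor is used, the length of the effective horizon has no effect on the size of a Markov decision problem. One linear program, with one nonnegative variable for each state-action pair, gives the exact value for every reward function (d'Epenoux 1963).

Feinberg and Shwartz (1994) studied sums of discounted rewards with different discount factors. They showed that a finite model has an optimal strategy which is stationary after some epoch $N$. They compute it from several standard discounted problems and one $N$-stage problem, and describe the cost as comparable to that of the standard problem, while noting the dependence on $N$ (their Remark 3.9). Their $\epsilon$-optimal strategies (Theorem 2.4) also have an initial nonstationary part. For normalized rewards, truncation at $N$ of order $H\log(1/\epsilon)$ suffices, where $H$ is the longest effective horizon.

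Later work retains this initial part. It appears in the linear programming approach to constrained problems (Feinberg and Shwartz 1995) and in the multi-objective results of Chatterjee, Forejt and Wojtczak (2013). Bahmani et al. (2026) proved that backward induction over it takes polynomial time if the discount factors are not too close together. They also proved that optimization over stationary strategies is NP-hard. For the related problem with a finite horizon written in binary, Balaji et al. (2019) proved that finding an exactly optimal action is EXPTIME-complete. These results do not say whether the $N$ copies of the model can be replaced by something much smaller when an error $\epsilon$ is allowed.

We answer this question for linear programs, with arbitrary auxiliary variables, in which the rewards enter affinely through the objective. Take two discount factors whose logarithms have a fixed ratio. If $\epsilon\le H^{-2}$, the $N$-stage program cannot in general be reduced by more than a factor of order $H^\delta\log(1/\epsilon)$, for any $\delta>0$. For larger $\epsilon$, the horizon can be replaced by $\epsilon^{-1/2}$, at the price of factors polynomial in the size of the model and in $\log(H/\epsilon)$. It cannot be replaced by a smaller power of $1/\epsilon$. We know of no earlier lower bound for these programs, and of no earlier construction whose size is sublinear in $H$.

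The proofs use several known ideas. The passage from linear programs to nonnegative matrices is due to Yannakakis (1991). Braun et al. (2015) extended it to approximations, using rectangle estimates in the style of Razborov (1992). Our matrix is built from that of Kwan, Sauermann and Zhao (2022). Their argument uses a theorem of Sgall (1999) and needs exact zeros, so we replace it by an equidistribution estimate related to those of Rao and Yehudayoff (2022). The recursion in Lemma 2.2 is a version, with nonnegative weights, of the folding constructions of Ben-Tal and Nemirovski (2001) and Yarotsky (2017). The upper bound smooths a Bellman inequality, as in Krylov (2000).

Section I defines the programs. Section II constructs a small model in which the current epoch serves as a binary string that can be tested. Section III proves the lower bounds, the main one being Theorem 3.4. Section IV proves the upper bound.

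## I. Definitions and examples.

A *model* consists of

(i) a finite state space $\mathbf X$ and an initial state $x_0$,

(ii) finite action sets $\mathbf A(x)$, with $n=\sum_x|\mathbf A(x)|$,

(iii) transition probabilities $p(x'\mid x,a)$.

We are also given discount factors $1>\beta_1>\dots>\beta_K>0$, and we write $H=1/(1-\beta_1)$. Strategies may be randomized and may depend on the history. For rewards $r=(r_k(x,a))\in[-1,1]^{Kn}$ let

$$V(\pi;r)=\sum_{k=1}^K(1-\beta_k)\,\mathbb E^\pi_{x_0}\sum_{t=0}^\infty\beta_k^t\,r_k(x_t,a_t),\qquad V(r)=\sup_\pi V(\pi;r).\tag{1.1}$$

The factors $1-\beta_k$ fix the scale on which errors are measured. Note that $V(\pi;r)$ is linear in $r$.

**Definition 1.1.** An *$\epsilon$-formulation* of a model consists of a nonempty polyhedron $Q$ and a function $\ell(r,z)$, affine in each argument separately, such that

$$\Big|\max_{z\in Q}\ell(r,z)-V(r)\Big|\le\epsilon\qquad\text{for all } r\in[-1,1]^{Kn}.$$

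Its *size* is the number of inequalities describing $Q$. Equations and variables are not counted. Both $Q$ and $\ell$ may depend in any way on the model, the discount factors and $\epsilon$.

**Example 1.2.** Let $K=1$. Take $\ell(r,z)=\sum_{x,a} r_1(x,a)z(x,a)$, and let $Q$ consist of all $z\ge0$ with

$$\sum_a z(x',a)-\beta_1\sum_{x,a}p(x'\mid x,a)z(x,a)=(1-\beta_1)\mathbf 1\{x'=x_0\},\qquad x'\in\mathbf X.$$

This is a $0$-formulation of size $n$.

**Example 1.3.** Let $K$ be arbitrary and $0<\epsilon<1$. Use the variables $z_t(x,a)=\mathbb P\{x_t=x,\,a_t=a\}$ for $t<N$, subject to nonnegativity and conservation of probability. Ignoring the rewards from epoch $N$ onward causes an error of at most $Ke^{-N/H}$. Thus there is an $\epsilon$-formulation of size $n\lceil H\ln(K/\epsilon)\rceil$.

**Remark 1.4.** By duality, Definition 1.1 also covers minimization programs in which $r$ enters affinely and only through the right-hand sides. The size is again the number of inequalities. It further covers every polyhedron whose projection is within Hausdorff distance $\epsilon$, in the $\ell_1$ norm, of the set of $K$-tuples of normalized occupation measures.

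## II. A model in which time encodes a binary string.

In Sections II and III we take $K=2$ and $\beta_2=\beta_1^\gamma$, with $\gamma>1$ fixed. Let $P\ge2$ be the smallest power of two with $P(\gamma-1)\ge\gamma$, and put $\mu_t=(\beta_1/\beta_2)^t$.

A *network* of depth $D$ has nodes in layers $0,\dots,D$. Layer $0$ has one node, whose value is the input $\mu$. A node $g$ of layer $i\ge1$ has finitely many *options* $a$, and its value is

$$g(\mu)=\max_a\Big\{o(g,a)+\sum_{g'}\lambda(g,a,g')\,g'(\mu)\Big\}.$$

The sum is over layer $i-1$, the *weights* $\lambda$ are nonnegative, and the *offsets* $o$ lie in $[-4,4]$. Layer $D$ has one node $G$, the output. Let $W_i$ be the larger of $1$ and the greatest total weight of an option in layer $i$, and let $W=\prod_iW_i$.

**Lemma 2.1.** *Suppose that $\beta_2^{D+2}\ge1/2$. For a network with $k$ options in all, there are a model with at most $2k+5$ state-action pairs and a number $\kappa\in[1/(8e(D+1)W),\,1/8]$, neither depending on the offsets, with the following property. For any offsets there are rewards $r$ in $[-1,1]$ such that*

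$$V(r)=\max\Big\{0,\ \sup_{t\ge0}\kappa\,G(\mu_t)/\mu_t^P\Big\}.$$

*Moreover, an integer $t\ge0$ and a choice of one option at each node define a strategy. It earns $\kappa\tilde G(\mu_t)/\mu_t^P$, where $\tilde G$ is the output when each maximum is replaced by the chosen option.*

**Proof.** Let $\partial$ be an absorbing state with zero rewards. From $x_0$ the process moves to a waiting state with two actions. Under *wait* it stays with probability $\rho=\beta_2^{P-1}/\beta_1^P$ and otherwise moves to $\partial$. The choice of $P$ gives $\rho\le1$. Under *go* it moves to the output node.

The nodes are states and their options are actions. Under option $a$ at a node $g$ of layer $i$, the process moves

- to a new absorbing state $[g,a]$ with probability $1/(D+1)$,
- to the node $g'$ with probability $D\lambda(g,a,g')/((D+1)W_i)$,
- to $\partial$ with the remaining probability.

The input node is absorbing. After $t$ waits, layer $i$ can be entered only at epoch $t+2+D-i$.

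Put $\kappa_0=1/(8(D+1))$, $\kappa_i=\kappa_{i-1}D/((D+1)W_i)$ and $\kappa=\kappa_D$. The only nonzero rewards are

$$r_1=\kappa_0\beta_1^{-(D+2)}\ \text{ at the input node},\qquad r_2=(D+1)\kappa_i\,o(g,a)\,\beta_2^{-(D+3-i)}\ \text{ at }[g,a].$$

They lie in $[-1,1]$. After $t$ waits, reaching the input node contributes $\kappa_0\beta_1^t=\kappa_0\beta_2^t\mu_t$ to (1.1). By induction on $i$, the best expected contribution from a node $g$ of layer $i$ is $\kappa_i\beta_2^t g(\mu_t)$. The same calculation applies to fixed options.

The probability of surviving $t$ waits is $\rho^t$, and $(\rho\beta_2)^t=\mu_t^{-P}$. Waiting forever earns $0$. Conditioning on the number of waits gives the result. ■

The next lemma provides a network whose output nearly cancels the denominator. Define functions of a real variable $\nu$ by

$$E_0=2\nu-1,\quad O_0=4\nu-4,\quad E_{j+1}=\max\{E_j,O_j\},\quad O_{j+1}=\tfrac12(E_j+O_j)+4^{-j-1}.\tag{2.1}$$

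Let $\mathcal E_j$ and $\mathcal O_j$ consist of the points $1+i2^{-j}$, $0\le i\le2^j$, with $i$ even and $i$ odd, respectively.

**Lemma 2.2.** *For all $j\ge0$ and all real $\nu$,*

$$E_j(\nu)=\nu^2-\operatorname{dist}(\nu,\mathcal E_j)^2,\qquad O_j(\nu)=\nu^2-\operatorname{dist}(\nu,\mathcal O_j)^2.$$

**Proof.** This holds for $j=0$. The step for $E_{j+1}$ follows from $\mathcal E_{j+1}=\mathcal E_j\cup\mathcal O_j$. Take an interval of this grid which contains $\nu$, or the nearest one if $\nu\notin[1,2]$. Its endpoints $e\in\mathcal E_j$ and $o\in\mathcal O_j$ are nearest to $\nu$ in these two sets, and its midpoint is nearest to $\nu$ in $\mathcal O_{j+1}$. The step for $O_{j+1}$ follows from

$$\tfrac12(\nu-e)^2+\tfrac12(\nu-o)^2=\big(\nu-\tfrac{e+o}2\big)^2+4^{-j-1}.\qquad ■$$

Let $\mathcal S$ be a nonempty finite list of subsets of $\{0,\dots,b-1\}$. A function $F:\{0,1\}^b\to[-1,0]$ is called *$\mathcal S$-local* if

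$$F(y)=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}f_S(y_S)\quad\text{for some functions } f_S:\{0,1\}^S\to[-1,1].$$

**Theorem 2.3.** *There is a constant $C_0=C_0(\gamma)$ with the following property. Let $b\ge C_0$, $T=2^b$, $\eta=1/(32T^2)$ and $H\ge C_0T$. For every list $\mathcal S$ and integer $c\ge1$ there are*

- *a model with at most $C_0c\,(b^2+\sum_{S\in\mathcal S}2^{|S|})$ state-action pairs,*
- *numbers $\kappa\in[1/(C_0b),1/8]$ and $\omega_y\in[1/4,1]$, $y\in\{0,1\}^b$,*
- *strategies $\sigma_{i,y}$, $1\le i\le c$, $y\in\{0,1\}^b$,*

*such that for any $\mathcal S$-local functions $F_1,\dots,F_c$, some rewards $r$ in $[-1,1]$ satisfy*

$$V(r)\le\kappa\Big(1+\frac\eta9\max_{i,y}F_i(y)\Big),\tag{2.2}$$

$$\big|V(\sigma_{i,y};r)-\kappa\big(1+\eta\,\omega_yF_i(y)\big)\big|\le C_0(H^{-2}+T^{-4})\quad\text{for all } i,y.\tag{2.3}$$

**Proof.** It suffices to treat $c=1$. For general $c$, take $c$ copies of the model and let the action at $x_0$ select one. Implied constants below depend only on $\gamma$.

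*The code.* Divide $[1,2]$ into $T$ equal cells. Their centers form $\mathcal O_{b+1}$. With $e,o$ as in the preceding proof,

$$E_j(\nu)-O_j(\nu)=2(e-o)\big(\nu-\tfrac{e+o}2\big).\tag{2.4}$$

Label a cell by the string $y$ with $y_j=0$ if $E_j>O_j$ at its center, and $y_j=1$ otherwise, for $0\le j<b$. Given the dyadic interval of length $2^{-j}$ which contains the cell, $y_j$ tells which half contains it. So each string labels exactly one cell. Denote its center by $\nu_y$.

For $j<b$, the midpoint in (2.4) is a cell boundary. Hence, if $|\nu-\nu_y|\le1/(4T)$, then $E_j-O_j$ has the same sign at $\nu$ as at $\nu_y$, and

$$2^{j-b}|E_j(\nu)-O_j(\nu)|\ge\frac1{2T^2}>2\eta.\tag{2.5}$$

*The tests.* Iterating (2.1) gives, for a constant $o_b\in[0,1]$,

$$O_{b+1}=o_b+2^{-b}O_1+\sum_{j=0}^{b-1}2^{j-b}E_{j+1}.\tag{2.6}$$

For each $S\in\mathcal S$ introduce a test node with options $\alpha\in\{0,1\}^S$. To obtain option $\alpha$, take the right side of (2.6) and add $\eta f_S(\alpha)$. Then, for each $j\in S$, replace $E_{j+1}$ in the $j$th summand by $E_j$ if $\alpha_j=0$ and by $O_j$ if $\alpha_j=1$. Let $\Gamma(\nu)$ be the average of the test nodes.

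Replacements never increase an option, so

$$\Gamma(\nu)\le O_{b+1}(\nu)+\eta\quad\text{for all }\nu.\tag{2.7}$$

If $|\nu-\nu_y|\le1/(4T)$, the replacements for $\alpha=y_S$ lose nothing. By (2.5), every other option is worse. Therefore

$$\Gamma(\nu)=\nu^2-(\nu-\nu_y)^2+\eta F_1(y).\tag{2.8}$$

If $\nu$ is farther than $1/(4T)$ from every center, (2.7) and Lemma 2.2 give $\Gamma(\nu)\le\nu^2-\eta$. With $F^*=\max F_1\in[-1,0]$, we have in both cases

$$\Gamma(\nu)\le\nu^2+\eta F^*.\tag{2.9}$$

*The network.* For $\mu\ge1$ put $u=\mu^{P/2}$. Let $\nu$ be obtained from $\mu$ by applying the function $E_{2b}$ a total of $\log_2P-1$ times. By Lemma 2.2, $1\le E_{2b}(s)\le s^2$ for $s\ge1$, and $E_{2b}(s)\ge s^2-T^{-4}$ for $s\in[1,2]$. Hence

$$1\le\nu\le u,\qquad\text{and}\qquad u-\nu=O(T^{-4})\ \text{ if } u\le2.\tag{2.10}$$

Set $G(\mu)=\Gamma(\nu)$. After inserting nodes that copy values from one layer to the next, we have a network of depth $O(b)$ with $O(b^2+\sum_S2^{|S|})$ options. Only the layers which compute $E_0$ and $O_0$ have $W_i>1$, so $W\le P^2$. The functions $f_S$ affect only offsets. For large $C_0$, Lemma 2.1 applies and gives the model and $\kappa$.

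*Proof of (2.2).* We bound $G(\mu)/\mu^P=\Gamma(\nu)/u^2$. If $u\le3$, this is at most $1+\eta F^*/9$ by (2.9). Suppose that $u>3$. The function $O_{b+1}$ is increasing by (2.1), so (2.7) gives $\Gamma(\nu)\le u^2-(u-2)^2+\eta$. The ratio is then at most $(8+\eta)/9\le1-\eta/9$.

*Proof of (2.3).* The sequence $u_t=\mu_t^{P/2}$ starts at $1$ and has ratio $1+O(1/H)$. Let $t$ be the last index with $u_t\le\nu_y$, and put $\omega_y=u_t^{-2}$. By (2.10), the corresponding $\nu$ satisfies $|\nu-\nu_y|=O(H^{-1}+T^{-4})$. This is at most $1/(4T)$ for large $C_0$.

Let $\sigma_{1,y}$ wait $t$ times, choose $y_S$ at test $S$, and choose a maximizing option for the input $\mu_t$ at every other node. This strategy does not depend on the $f_S$. By (2.8) it earns

$$\kappa\,\omega_y\big(\nu^2-(\nu-\nu_y)^2+\eta F_1(y)\big).$$

Together with (2.10), this gives (2.3). ■

The state never stores the whole string $y$. The answers to different tests agree with one string because all tests are taken at the same epoch.

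## III. The lower bounds.

**Lemma 3.1.** *Let $(Q,\ell)$ be an $\epsilon$-formulation of size $m$. Take finitely many rewards $r^\xi\in[-1,1]^{Kn}$ with $V(r^\xi)\le\kappa$, and finitely many strategies $\sigma$. There is a matrix $\Delta$, which is a sum of $m+1$ nonnegative matrices of rank at most one, such that*

$$\big|\Delta(\xi,\sigma)-\big(\kappa-V(\sigma;r^\xi)\big)\big|\le4\epsilon.$$

**Proof.** Fix $\sigma$. Some $z_\sigma\in Q$ satisfies $\ell(r,z_\sigma)\ge V(\sigma;r)-\epsilon$ at all vertices $r$ of the cube, and hence on the whole cube. Otherwise Farkas' lemma would give a convex combination $r$ of vertices at which this inequality fails for every $z\in Q$. That contradicts $\max_Q\ell(r,\cdot)\ge V(r)-\epsilon$. Since $V(0)=0$, we also have

$$\ell(r,z_\sigma)=2\ell(0,z_\sigma)-\ell(-r,z_\sigma)\le V(\sigma;r)+3\epsilon.$$

Put $\Delta(\xi,\sigma)=\kappa+\epsilon-\ell(r^\xi,z_\sigma)$. The affine function $\kappa+\epsilon-\ell(r^\xi,\cdot)$ is nonnegative on $Q$. By Farkas' lemma it agrees on $Q$ with a nonnegative combination of the constant $1$ and the slacks of the $m$ inequalities. Evaluating at the points $z_\sigma$ gives the decomposition. ■

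In the next two lemmas we fix an integer $q\ge2$ and $\tau\in(0,1)$. Constants $C$ depend only on $q$ and $\tau$, and congruences are modulo $q$.

**Lemma 3.2.** *Let $\xi$ have an arbitrary distribution $f$ on $\{0,1\}^b$. The number of $y\in\{0,1\}^b$ with $\mathbb P\{\xi\cdot y\equiv0\}<3/(4q)$ is at most $C\,2^{(1+\tau)b}\max f$.*

**Proof.** Let $\zeta\ne1$ be a $q$th root of unity, and let $U(z_0,z_1)=(z_0+z_1,\ z_0+\zeta z_1)$. We claim that for all large $s\ge2$, with $s'=s/(s-1)$,

$$\|Uz\|_s^s\le2^{1+\tau}\|z\|_{s'}^s,\qquad z\in\mathbb C^2.\tag{3.1}$$

We may assume that $|z_0|=\alpha$ and $|z_1|=1-\alpha$. Let $\mathrm h$ be the binary entropy function. The weighted inequality of arithmetic and geometric means gives

$$\|z\|_{s'}^s=\big(\alpha\cdot\alpha^{1/(s-1)}+(1-\alpha)(1-\alpha)^{1/(s-1)}\big)^{s-1}\ge2^{-\mathrm h(\alpha)}.$$

Both coordinates of $Uz$ have modulus at most $1$, so (3.1) holds if $\mathrm h(\alpha)\le\tau$. On the compact set where $\mathrm h(\alpha)\ge\tau$, both $z_0$ and $z_1$ are nonzero, and the two moduli cannot both equal $1$. The smaller one is therefore bounded away from $1$ on this set. For large $s$ we get $\|Uz\|_s^s\le2^\tau$ there, and (3.1) follows.

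Because $s'\le s$, Minkowski's inequality shows that the operator norm from $\ell_{s'}$ to $\ell_s$ is multiplicative under tensor products (Beckner 1975). Hence

$$\sum_y\big|\mathbb E\,\zeta^{\xi\cdot y}\big|^s\le2^{(1+\tau)b}\|f\|_{s'}^s\le2^{(1+\tau)b}\max f.$$

Choose one $s$ for all $\zeta\neq1$. The probability in the lemma is the average of $\mathbb E\,\zeta^{\xi\cdot y}$ over all $q$ roots of unity. If it is below $3/(4q)$, then $|\mathbb E\,\zeta^{\xi\cdot y}|>1/(4q)$ for some $\zeta\ne1$. So $C=q(4q)^s$ suffices. ■

Let $Y$ be the set of $y$ for which $\mathbb P\{\xi\cdot y\equiv0\}\ge3/(4q)$ under the uniform distribution. By Lemma 3.2, at most $C2^{\tau b}$ strings lie outside $Y$. We consider matrices with rows $\xi=(\xi_1,\dots,\xi_c)\in\Xi=(\{0,1\}^b)^c$ and columns $(i,y)\in\{1,\dots,c\}\times Y$. Let $Z$ be the set of positions with $\xi_i\cdot y\equiv0$.

**Lemma 3.3.** *For every set $A$ of rows and every set $B$ of columns,*

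$$|A||B|\le2q\,|(A\times B)\cap Z|+Cb\,2^{\tau b}|\Xi|.$$

**Proof.** We may assume that $\alpha=|A|/|\Xi|>0$. Call a column *bad* if fewer than $|A|/(2q)$ of its positions in the rows $A$ belong to $Z$. It suffices to show that $\alpha$ times the number of bad columns is at most $Cb2^{\tau b}$.

For $\xi$ uniform in $A$, each value of $\xi_i$ has probability at most $2^{-b}/\alpha$. By Lemma 3.2, each index $i$ has at most $\min\{C2^{\tau b}/\alpha,\,2^b\}$ bad columns.

Suppose that exactly $k\ge1$ indices have a bad column, and select one for each. Let $R(\xi)$ count the selected columns whose position in row $\xi$ belongs to $Z$. For $\xi$ uniform in $\Xi$, this is a sum of $k$ independent indicators, with $\mathbb ER\ge3k/(4q)$. Its average over $A$ is less than $k/(2q)$. Jensen's inequality and Hoeffding's lemma give

$$\alpha\,e^{k/(4q^2)}\le\mathbb E\,e^{(\mathbb ER-R)/q}\le e^{k/(8q^2)}.$$

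Thus $\alpha$ times the number of bad columns is at most $k\min\{C2^{\tau b},\,2^be^{-k/(8q^2)}\}$. For $k\le16q^2b$, use the first term. For larger $k$, the second gives at most $ke^{-k/(16q^2)}\le16q^2$. ■

**Theorem 3.4.** *For every $\gamma>1$ and $\delta\in(0,1)$ there is $M_0$ with the following property. Let $\beta_2=\beta_1^\gamma$ and $\epsilon>0$, and suppose that*

$$M=\min\{H,\epsilon^{-1/2}\}\ge M_0,\qquad n\ge M^\delta.$$

*Then there is a model with at most $n$ state-action pairs for which every $\epsilon$-formulation has size at least $nM^{1-\delta}$.*

**Proof.** Put $\tau=\delta/5$, $b=\lfloor(1-\tau)\log_2M\rfloor$ and $T=2^b$. Constants now depend only on $\gamma$ and $\delta$, and $M$ is taken large. Let

$$\Phi(j)=\prod_{l=0}^{\lfloor b/q\rfloor}(j-lq)^2,\qquad d=2\lfloor b/q\rfloor+2.$$

Let $\mathcal S$ list all subsets of $\{0,\dots,b-1\}$ with at most $d$ elements, and let $J=|\mathcal S|$. Since $J\le2^{\mathrm h(d/b)b}$ for $d\le b/2$, we can fix $q=q(\tau)$ so that $2^dJ\le T^\tau$ for large $b$.

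For a nonzero $w\in\{0,1\}^b$, let $\Psi_w(y)$ be $\Phi(w\cdot y)$ divided by its mean over $y\in\{0,1\}^b$. This mean is positive because $\Phi(1)>0$. Put $\Psi_0=0$.

Each $\Psi_w$ is nonnegative, has degree at most $d$, and vanishes when $w\cdot y\equiv0$. Its Fourier–Walsh coefficients are bounded in modulus by its mean, which is at most $1$. Therefore $\Psi_w\le J$, and $-\Psi_w/J$ is $\mathcal S$-local.

Apply Theorem 2.3. Each copy needs at most $n_0=2C_0T^\tau\le M^\delta$ state-action pairs, so we can take $c=\lfloor n/n_0\rfloor\ge n/(2n_0)$. For $\xi\in\Xi$, let $r^\xi$ be the rewards for $F_i=-\Psi_{\xi_i}/J$. By (2.2), $V(r^\xi)\le\kappa$.

Suppose that an $\epsilon$-formulation has size $m$. Each of $\epsilon$, $H^{-2}$ and $T^{-4}$ is $O(M^{-2})$. So Lemma 3.1 and (2.3) give a matrix with entries

$$\Delta(\xi,(i,y))=\theta\,\omega_y\Psi_{\xi_i}(y)+O(M^{-2}),\qquad\theta=\kappa\eta/J.\tag{3.2}$$

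Since $1/\theta=O(bT^{2+\tau})=O(bM^{2-\tau})$, the error term is $o(\theta)$, uniformly over the entries. In particular, the entries on $Z$ are $o(\theta)$, and all entries are at most $2\theta J$.

For $w\ne0$ we have $\sum_{y\in Y}\Psi_w(y)\ge T-CT^\tau J=(1-o(1))T$. Since $\omega_y\ge1/4$, it follows that

$$\sum\Delta-2q\sum_Z\Delta\ \ge\ \tfrac15\,\theta\,cT\,|\Xi|.\tag{3.3}$$

On the other hand, write each of the $m+1$ terms of $\Delta$ as $f\otimes g$ with $f,g\ge0$. Then

$$f\otimes g=\int_0^{\max f}\!\!\int_0^{\max g}\mathbf 1\{f>s\}\otimes\mathbf 1\{g>s'\}\,ds'\,ds,$$

and $\max f\cdot\max g\le2\theta J$. Applying Lemma 3.3 under the integral, we obtain

$$\sum\Delta-2q\sum_Z\Delta\ \le\ (m+1)\,2\theta J\cdot CbT^\tau|\Xi|.\tag{3.4}$$

By (3.3) and (3.4), for suitable constants $C_1,C_2,C_3$,

$$m+1\ge\frac{cT^{1-2\tau}}{C_1b}\ge\frac{nT^{1-3\tau}}{C_2b}\ge\frac{nM^{1-4\tau}}{C_3\log M}.$$

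Since $4\tau<\delta$, the theorem follows. ■

**Remark 3.5.** For $\epsilon\le H^{-2}$ the lower bound is $nH^{1-\delta}$, while Example 1.3 has size $n\lceil H\ln(2/\epsilon)\rceil$. Also, taking $\epsilon=H^{-2}$ and $n=\lceil H^\delta\rceil$ with $\delta$ small rules out every bound polynomial in $n$, $\log H$ and $\log(1/\epsilon)$. This separates two discount factors from one (Example 1.2).

The same model limits general algorithms. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001) states that for every $\delta>0$ there is $k$ such that satisfiability of $k$-CNF formulas in $b$ variables cannot be decided in time $O(2^{(1-\delta)b})$.

**Theorem 3.6.** *Assume SETH, and let $\delta\in(0,1)$. Consider inputs of binary length $\Lambda$ consisting of a rational model, rational factors $\beta_1$ and $\beta_2=\beta_1^2$, rational rewards in $[-1,1]$, and a rational $\epsilon>0$. No algorithm computes $V(r)$ within $\epsilon$ in time $\Lambda^{O(1)}(H+\epsilon^{-1/2})^{1-\delta}$. The same holds for finding the first action of a nonrandomized strategy that is $\epsilon$-optimal at $x_0$.*

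**Proof.** Take a $k$-CNF formula with $J=O(b^k)$ distinct clauses. Let $\mathcal S$ list their sets of variables. Let $f_S$ be $-1$ on assignments that violate the clause, and $0$ otherwise. Use Theorem 2.3 with $\gamma=2$ and $c=1$, and note that $\kappa$ does not depend on $H$.

Put $\epsilon=\kappa\eta/(40J)$ and $H=\lceil C'\epsilon^{-1/2}\rceil$. For a large constant $C'$ and large $b$, we have $H\ge C_0T$, and the error in (2.3) is at most $\epsilon$. All data are rational and computable in time polynomial in $b$, and $H+\epsilon^{-1/2}\le2^bb^{O(k)}$.

If the formula is satisfiable, (2.3) gives $V(r)\ge\kappa-\epsilon$. Otherwise (2.2) gives $V(r)<\kappa-4\epsilon$. The supposed algorithm would thus decide satisfiability in time $2^{(1-\delta)b}b^{O(k)}$ for every $k$, contrary to SETH.

For the last assertion, add an action at $x_0$ which leads to an absorbing state and earns $\kappa-5\epsilon/2$. A nonrandomized $\epsilon$-optimal strategy selects it exactly when the formula is unsatisfiable. ■

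## IV. A linear program with the matching exponent.

Now $K$ and the discount factors are arbitrary, and $0<\epsilon<1$. Since $V(r)=2V((r+\mathbf 1)/2)-K$, it suffices to obtain accuracy $\epsilon/2$ for rewards in $[0,1]$. For such rewards put

$$R(x,a,t)=\sum_k(1-\beta_k)\beta_k^tr_k(x,a),\qquad B(t)=\sum_k\beta_k^t.$$

Let $U_k(x;\pi)\in[0,1]$ be the $k$th term of (1.1) for the initial state $x$, and let $v(x,t)=\sup_\pi\sum_k\beta_k^tU_k(x;\pi)$. Then $v(x_0,0)=V(r)$, and the optimality equation is

$$v(x,t)=\max_a\Big\{R(x,a,t)+\sum_{x'}p(x'\mid x,a)\,v(x',t+1)\Big\}.\tag{4.1}$$

Write $f'(t)=f(t+1)-f(t)$. The sequences $R(x,a,\cdot)$ are convex. So are the sequences $v(x,\cdot)$, being suprema of convex sequences. Moreover,

$$0\le R\le K,\qquad 0\le v\le B\le K,\qquad B'\le v'\le0.\tag{4.2}$$

Choose the following parameters, in order:

- $L$ is the least power of two with $L^2\ge1000K|\mathbf X|/\epsilon$;
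- $N$ is the least number $2^lL$, $l\ge1$, with $N\ge H\ln(4K/\epsilon)$, so that $B(N)\le\epsilon/4$;
- $d$ is the least integer with $\theta:=(32/35)^d\le\epsilon/(16KN)$.

For an integer $g\ge1$ we use Landau's kernel $\varphi_g(j)=c_g(1-j^2/(9g^2))^d$, normalized by $\sum_{|j|\le3g}\varphi_g(j)=1$. At least $g$ integers satisfy $|j|\le g/2$, so $c_g\le(36/35)^d/g$. Hence

$$0\le\varphi_g(j)\le\theta/g\qquad\text{for } g\le|j|\le3g.\tag{4.3}$$

For $t\ge3g$ let $S_gf(t)=\sum_{|j|\le3g}\varphi_g(j)f(t+j)$. If $f$ is convex, the symmetry of the kernel gives

$$0\le S_gf(t)-f(t)\le\tfrac{3g}2\big(f'(t+3g)-f'(t-3g)\big).\tag{4.4}$$

Divide $[0,N]$ into segments. The *initial segments* are $[t,t+1]$, $0\le t<L$. For $h=1,2,4,\dots,N/(2L)$, *block $h$* consists of the segments $I=[s,s+h]$ with $s=(L+i)h$, $0\le i<L$. For such a segment and $g\in\{h,2h\}$, define the polynomials in $t$

$$\Pi_gf(t)=\sum_{u=s-g}^{s+2g}\varphi_g(t-u)f(u),\qquad\psi_g(t)=\varphi_g(t-s+g+1).$$

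Put $\Pi_I=(1-i/L)\Pi_h+(i/L)\Pi_{2h}$, and define $\psi_I$ and $S_I$ by the same mixture. For integer $t\in I$, the sum $\Pi_gf(t)$ omits $3g$ terms of $S_gf(t)$, all covered by (4.3). Therefore

$$0\le S_If(t)-\Pi_If(t)\le3K\theta\qquad\text{if } 0\le f\le K.\tag{4.5}$$

Let $\mathcal K_I$ be the cone of polynomials of degree at most $2d$ with nonnegative coefficients in the Bernstein basis

$$\binom{2d}{l}h^{-2d}(t-s)^l(s+h-t)^{2d-l},\qquad 0\le l\le2d.$$

It is described by $2d+1$ linear inequalities, and its members are nonnegative on $I$. It contains every product of $2d$ affine functions that are nonnegative on $I$. In particular,

$$\varphi_g(\,\cdot-u)\in\mathcal K_I\qquad\text{for } s-g-1\le u\le s+2g.\tag{4.6}$$

**Program 4.1.** The unknowns are polynomials $w_I(x,\cdot)$, one for each segment $I$ and state $x$. Their degree is at most $1$ on initial segments and at most $2d$ otherwise. Write

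$$\mathcal Dw(x,a,t)=w(x,t)-\sum_{x'}p(x'\mid x,a)\,w(x',t+1).$$

Minimize $w_{[0,1]}(x_0,0)$ subject to the following, for all $x$ and $a$.

1. On an initial segment $I=[t,t+1]$: $\ \mathcal Dw_I(x,a,t)\ge R(x,a,t)$.
2. On any other segment: $\ \mathcal Dw_I(x,a,\cdot)-\Pi_IR(x,a,\cdot)+K\psi_I\in\mathcal K_I$.
3. If $I^+$ follows $I$ and $t$ is their common endpoint: $\ w_I(x,t)\ge w_{I^+}(x,t)$.
4. On the last segment: $\ w_I(x,N)\ge0$.

**Theorem 4.2.** *For rewards in $[0,1]$, the optimal value of Program 4.1 is within $\epsilon/2$ of $V(r)$. Consequently, for $0<\epsilon<1$, every model with any $K$ discount factors has an $\epsilon$-formulation of size*

$$O\Big(n\sqrt{K|\mathbf X|/\epsilon}\ \log^2\big(2K|\mathbf X|H/\epsilon\big)\Big).$$

**Proof.** Let $w$ be feasible. Take an integer $t\in[s,s+h)$ in a segment of a block. By (4.3), $\psi_I(t)\le\theta$. By (4.4) and (4.5), $\Pi_IR\ge R-3K\theta$ at $t$. So $\mathcal Dw_I\ge R-4K\theta$ at $t$. Backward induction using (4.1) gives

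$$w_{[0,1]}(x_0,0)\ge V(r)-B(N)-4K\theta N\ge V(r)-\epsilon/2.$$

For the other direction we construct a feasible point. On an initial segment $[t,t+1]$, let $\bar w_I$ interpolate $(1-\lambda)v+\lambda S_1v$ at the endpoints, where $\lambda=\max\{0,2t/L-1\}$. Constraint 1 holds because $\mathcal Dv\ge R$ and $S_1R\ge R$.

On the other segments let $\bar w_I=\Pi_Iv$. Shifting the index of summation gives

$$\begin{aligned}\mathcal D\Pi_gv-\Pi_gR+K\psi_g={}&\Pi_g(\mathcal Dv-R)+\psi_g(t)\Big(K-\sum_{x'}p(x'\mid x,a)\,v(x',s-g)\Big)\\&+\varphi_g(t-s-2g)\sum_{x'}p(x'\mid x,a)\,v(x',s+2g+1).\end{aligned}$$

All three terms lie in $\mathcal K_I$, by (4.1), (4.2) and (4.6). So constraint 2 holds. Constraint 4 is clear.

Adding one constant to all the polynomials of a segment preserves constraints 1 and 2. Let $j_I\ge0$ be the largest violation of constraint 3 by $\bar w$ at the right endpoint of $I$, with $j_I=0$ for the last segment. Add to $\bar w_I$ the sum of these numbers over $I$ and all later segments. The result is feasible, and its objective value is $V(r)+\sum_Ij_I$.

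If $I$ belongs to block $h$ and ends at $t<N$, then $S_{I^+}-S_I=(S_{2h}-S_h)/L$. This holds also when $I^+$ begins the next block. By (4.5) and $S_hv\ge v$,

$$j_I\le3K\theta+\frac1L\sum_x(S_{2h}v-v)(x,t).$$

As $t$ runs over the right endpoints in block $h$, the intervals $[t-6h,t+6h)$ cover each point at most $12$ times and lie to the right of $Lh/2$. By (4.4), (4.2) and the convexity of $B$,

$$\sum_t(S_{2h}v-v)(x,t)\le36h\,|B'(Lh/2)|\le\frac{144}L\big(B(Lh/4)-B(Lh/2)\big).$$

These bounds telescope over $h$. So the blocks contribute at most $3K\theta N+144K|\mathbf X|/L^2$ to $\sum_Ij_I$.

For an initial segment ending at $t$, we have $j_I=0$ if $t\le L/2$. Otherwise $j_I\le(2/L)\sum_x(S_1v-v)(x,t)$. The same argument bounds the sum of $(S_1v-v)(x,t)$ over $L/2<t\le L$ by $9|B'(L/4)|\le36K/L$. Altogether,

$$\sum_Ij_I\le3K\theta N+216K|\mathbf X|/L^2\le\epsilon/2.$$

There are $L(1+\log_2(N/L))$ segments, each with $O(nd)$ inequalities. The rewards enter affinely and only through the right-hand sides, so Remark 1.4 completes the proof. ■

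To solve the program we use Theorem 1.1 of Dong, Lee and Ye (2021). It concerns a program $\min\{c\cdot z: Az=b,\ \underline z\le z\le\overline z\}$ with $m$ variables and $A$ of full row rank. Suppose that we are given a tree decomposition of width $\omega$ for the graph joining rows that share a variable, and that some feasible point is at distance at least $1$ from all bounds. Put $\Theta=\|\overline z-\underline z\|_2$. For $0<\epsilon'\le1/2$, their algorithm finds a feasible point with objective value within $\epsilon'\|c\|_2\Theta$ of the optimum in expected time $\tilde O(m\omega^2\log(\Theta/\epsilon'))$.

**Corollary 4.3.** *For rewards in $[-1,1]$ and $0<\epsilon<1$, the value $V(r)$ can be computed within $\epsilon$ with an expected number of arithmetic operations bounded by $\epsilon^{-1/2}$ times a polynomial in $n$, $K$ and $\log(H/\epsilon)$.*

**Proof.** Form Program 4.1 with $\epsilon/2$ in place of $\epsilon$, writing each polynomial in powers of $(t-s)/h$, with $h=1$ on initial segments. Its data are combinations of sums of $u^l$ and $u^l\beta_k^u$, $l\le2d$, over intervals of length $O(N)$. Repeated doubling and the binomial theorem compute each sum in a number of operations polynomial in $d$ and $\log N$.

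Give each inequality its own slack variable, so that the matrix has full row rank. Only rows from the same or adjacent segments share variables. This gives a path decomposition of width $O(nd)$.

The feasible point constructed above has coordinates at most $K2^{O(d)}$ in modulus. Adding $N+1-t$ plus the number of later segments to every $w_I$ increases every slack by $1$. So a box with $\log\Theta=O(d+\log(nKN))$ contains both points, the second at distance at least $1$ from all bounds. Restricting to this box preserves the conclusion of Theorem 4.2. Apply the quoted theorem with $\epsilon'=\epsilon/(4\Theta)$. ■

**Remark 4.4.** Corollary 4.3 computes the value and does not produce a strategy. It counts arithmetic operations, whereas Theorem 3.6 concerns ordinary running time. Theorems 3.4 and 4.2 concern exactly the same quantity, and together they show that $1/2$ is the optimal exponent of $1/\epsilon$ among bounds that are polynomial in $n$, $K$ and $\log(H/\epsilon)$.

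**Remark 4.5.** The dependence on the number of states is not fully determined. For $\epsilon\ge H^{-2}$, and under the hypotheses of Theorem 3.4, the worst-case size lies between $n\epsilon^{-(1-\delta)/2}$ and $n^{3/2}\epsilon^{-1/2}$ times logarithmic factors. We do not know whether the factor $\sqrt{|\mathbf X|}$ in Theorem 4.2 can be removed.
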